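# Asymptotically exact complexity of one-hidden-layer models of analytic mappings and comparison with linear methods

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study uniform modelling on $[-1,1]^d$ of the functions that are analytic and bounded by one in a Bernstein polyellipse. For every fixed $d\ge2$, as the error tends to zero, a one-hidden-layer logistic or hyperbolic-tangent network with unrestricted real weights needs asymptotically exactly $d+2$ times fewer units than the best linear method needs basis functions. A unit has $d+2$ parameters, so each adjustable parameter is worth one coefficient of an optimal linear model. With $n$ units the worst-case error is $d_n^{(d+2)^{1/d}+o(1)}$, where $d_n$ is the Kolmogorov width. The same parameter count is exact for products of logistic sigmoids ($d\ge2$) and for trigonometric polynomials with free frequencies ($d\ge4$). The upper bounds follow from a general theorem on analytic variable-basis models that are invariant under shifts and dilations of the coordinates and have enough inner parameters with linearly independent derivatives.

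**KEY WORDS:** variable-basis models; perceptron networks; analytic functions; $n$-width; model complexity.

## 1. INTRODUCTION

A linear model adjusts the coefficients of fixed basis functions. A neural network also adjusts parameters inside these functions, and any comparison of the two has to establish what the inner parameters are worth. For balls in variation norms their advantage is well understood (see References [1–3]).

Hlaváčková-Schindler and Sanguineti [4] raised the comparison for bounded analytic functions of $d$ variables. They obtained a lower bound of the form $\rho^{n^{1/d}}$ on the error of linear methods with $n$ basis functions. Their estimates for networks are of order $n^{-1/2}$, however, and do not decide which kind of model is better on these classes.

Exponential rates for one-hidden-layer networks go back to Mhaskar [5] (see also References [6–8]). These constructions either fix the inner weights in advance or spend at least one unit per dimension of a polynomial space, so their estimates cannot fall below the $n$-width. Trenn [9] derived necessary numbers of units for matching Taylor polynomials by counting parameters. Maiorov and Meir [10] showed that on Sobolev classes logistic networks improve on the linear rate by at most a logarithmic factor. Results for deep networks, such as those in Reference [11], concern a different architecture. To our knowledge, it was not known whether one hidden layer of logistic units outperforms all linear methods on analytic classes, or by how much.

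The first objective of this paper is to answer this question. For functions analytic in a polyellipse with parameters $R_1,\dots,R_d$, and for every fixed $d\ge2$, the least number of logistic units that guarantees a uniform error $\varepsilon$ on the cube is
$$
(1+o(1))\,\frac{1}{d+2}\cdot\frac{(\ln(1/\varepsilon))^d}{d!\,\ln R_1\cdots\ln R_d},\qquad \varepsilon\to0. \tag{1}
$$
The last factor is the asymptotic dimension of an optimal linear model. No bound is imposed on the weights. The second objective is to give conditions on a general computational unit under which all its parameters are effective in this sense.

The upper bound does not follow from a count of parameters. Its proof requires every polynomial of a given degree to be a limit of networks with real weights, and for sums of exponentials in two variables the count is wrong for this task (see Section 5). We proceed in two steps. First, a cluster of $\nu$ nearly equal units, with $\kappa$ parameters each, generates in the limit a whole linear space of dimension about $\kappa\nu$. Second, shifted and dilated copies of this space can match prescribed Taylor coefficients with asymptotically no loss of dimension. The second step holds for every finite-dimensional space of analytic functions on which all partial derivatives are injective.

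Several ideas come from algebraic geometry. Our clusters rest on regular decompositions of zero, which Buczyński and Michałek [12] use to bound the maximal rank of three-way tensors; the doubling argument of Reference [13] is a precursor. The induction on the number of inner parameters follows the Horace method [14] and the cutting of monomial diagrams [15]. The second step is an analogue, for general analytic functions and up to a lower-order term, of the asymptotic interpolation theorem of Alexander and Hirschowitz [14]. It adapts the stationarity argument of References [16, 17]. The lower bound uses the reduction to rational functions on a grid from References [10, 18].

Sections 2 and 3 define the models and the hypothesis classes. Section 4 constructs the clusters. Sections 5 and 6 prove the upper and lower bounds, and Section 7 applies them to perceptrons and related models. Section 8 discusses the scope of the results.

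## 2. VARIABLE-BASIS MODELS AND THEIR PARAMETERS

We write $\mathbb Z_+$ for the non-negative integers, $e_i$ for the standard unit vectors, and $\Pi_j^p$ for the real polynomials of total degree at most $j$ in $p$ variables. A *rescaling* is a map
$$
x\mapsto(z_1+t_1x_1,\dots,z_d+t_dx_d),\qquad z_i,t_i\in\mathbb R,\quad t_i\neq0 .
$$
A *set of units* is a set $G$ of real-analytic functions on $\mathbb R^d$ that is closed under multiplication by real numbers and under composition with rescalings. Thus the outer weight is part of the unit. The models with $n$ units form the set
$$
\operatorname{span}_nG=\{g_1+\dots+g_n:\ g_i\in G\}.
$$
The main example is the set of $\psi$-*perceptrons* $c\,\psi(v\cdot x+b)$, where $c,b\in\mathbb R$, $v\in\mathbb R^d$, and $\psi$ is real-analytic on $\mathbb R$.

We need one condition saying that a unit has at least a certain number of parameters, and one saying that it has at most that number.

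*Definition 1*

A *free chart of type* $(p,q)$ for $G$ is a real-analytic map $\phi=(\phi_1,\dots,\phi_q):\mathcal U\times\mathbb R^d\to\mathbb R^q$, where $\mathcal U$ is a neighbourhood of $0$ in $\mathbb R^p$, such that:

(i) $c\cdot\phi(a,\cdot)\in G$ for all $c\in\mathbb R^q$ and $a\in\mathcal U$;

(ii) for each fixed $\alpha\in\mathbb Z_+^d$, the functions $\partial_x^\alpha\partial_a^\beta\phi_l(0,\cdot)$, with $\beta\in\mathbb Z_+^p$ and $1\le l\le q$, are linearly independent.

Here $p$ counts inner parameters and $q$ counts outer ones. Usually $q=1$.

*Definition 2*

Let $\Gamma_M=\{-1+2i/M:\ i=0,\dots,M\}^d$. The set $G$ is *rational on grids with $\kappa$ parameters* if there is a constant $C$ with the following property. For every $M\ge1$ there are polynomials $A_x,B_x$ on $\mathbb R^\kappa$, indexed by $x\in\Gamma_M$ and of degree at most $CM^C$, such that each $g\in G$ admits $\theta\in\mathbb R^\kappa$ with
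$$
B_x(\theta)>0,\qquad g(x)=A_x(\theta)/B_x(\theta)\qquad\text{for all }x\in\Gamma_M .
$$

## 3. MODEL COMPLEXITY FOR CLASSES OF ANALYTIC MAPPINGS

The ambient space is $C(K)$, where $K=[-1,1]^d$, with the supremum norm $\|\cdot\|$. Fix $R_1,\dots,R_d>1$ and put $w_i=\ln R_i$. Let $S\subset\mathbb C^d$ be the product of the open ellipses with foci $\pm1$ and sums of semi-axes $R_i$. The hypothesis class $\mathcal A$ consists of the functions that are holomorphic in $S$, bounded there by $1$, and real on $K$. It corresponds to $A^d(K,S,1)$ in Reference [4]. All constants and asymptotic statements refer to fixed $d$, $S$ and $G$.

The worst-case error of a set of models $X$ and the $n$-width are
$$
\delta(\mathcal A,X)=\sup_{f\in\mathcal A}\inf_{g\in X}\|f-g\|,\qquad d_n(\mathcal A)=\inf_{\dim X_n\le n}\delta(\mathcal A,X_n),
$$
where $X_n$ ranges over linear subspaces. The complexities to be compared are
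$$
n_{\rm lin}(\varepsilon)=\min\{n: d_n(\mathcal A)\le\varepsilon\},\qquad
n_G(\varepsilon)=\min\{n:\delta(\mathcal A,\operatorname{span}_nG)\le\varepsilon\}.
$$

For real $k\ge1$, let $\Lambda_k=\{\alpha\in\mathbb Z_+^d: w\cdot\alpha\le k\}$, and let $\mathcal P_k$ be the span of the monomials $x^\alpha$, $\alpha\in\Lambda_k$. Comparison with the volume of a simplex gives
$$
N_k:=|\Lambda_k|=\frac{k^d}{d!\,w_1\cdots w_d}+O(k^{d-1}). \tag{2}
$$
We denote by $m_G(k)$ the least $n$ for which the closure of $\operatorname{span}_nG$ in $C(K)$ contains $\mathcal P_k$. A minimum over an empty set is $+\infty$.

The following facts are classical.

*Proposition 1*

(i) $\delta(\mathcal A,\mathcal P_k)\le Ck^de^{-k}$.

(ii) $\mathcal A$ contains the ball of $\mathcal P_k$ with centre $0$ and radius $r_k=e^{-k}/(2^dN_k)$.

(iii) $n_{\rm lin}(\varepsilon)\sim(\ln(1/\varepsilon))^d/(d!\,w_1\cdots w_d)$ as $\varepsilon\to0$.

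*Proof*

By Cauchy's estimate, the tensor Chebyshev coefficient of index $\alpha$ of $f\in\mathcal A$ has modulus at most $2^de^{-w\cdot\alpha}$. Summing over $\alpha\notin\Lambda_k$ gives (i). The Chebyshev coefficients of $P\in\mathcal P_k$ have indices in $\Lambda_k$ and moduli at most $2^d\|P\|$. The Chebyshev polynomial of index $\alpha$ is bounded on $S$ by $e^{w\cdot\alpha}$. This gives (ii).

A ball of radius $r$ in an $N$-dimensional subspace has $n$-width $r$ for $n<N$ [19, Chapter II]. Hence (iii) follows from (2), (i) and (ii), on taking $k=(1\pm\eta)\ln(1/\varepsilon)$ with $\eta>0$ arbitrarily small. $\square$

## 4. LINEAR SPACES GENERATED BY CLUSTERS OF UNITS

Let $V$ be a finite-dimensional space of polynomials on $\mathbb R^p$. A *rule* is a finite family $\xi=(c_r,a_r)_r$ of weights $c_r\in\mathbb R^q\setminus\{0\}$ and nodes $a_r\in\mathbb R^p$. Its moments are $M_f(\xi)=\sum_rc_rf(a_r)$.

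We call $\xi$ a *regular null rule* for $V$ if the map $\xi\mapsto(M_f(\xi))_f$, with $f$ running over a basis of $V$, vanishes at $\xi$ and has a surjective differential there. By transposition, surjectivity means that $F=0$ is the only $F\in V^q$ satisfying
$$
F(a_r)=0,\qquad \nabla(c_r\cdot F)(a_r)=0\qquad\text{for all }r. \tag{3}
$$
Let $\nu_q(V)$ be the least number of nodes of such a rule. It does not increase when $V$ is replaced by a subspace.

We begin with three variables. The nodes below form a classical arithmetically Gorenstein configuration, and their regularity is related to a theorem of Herzog [20]. We give an elementary proof.

*Lemma 1*

For every $j\ge0$, $\ \nu_1(\Pi_j^3)\le\frac14\binom{j+6}{3}$.

*Proof*

Put $h=\lceil(j+3)/2\rceil$ and $m=2h+1$. For $i=1,\dots,m$, let $\ell_i(a)=1+ia_1+i^2a_2+i^3a_3$. From now on, the subscripts of the $\ell_i$ are read modulo $m$. Any three of these functions have independent gradients, and hence a unique common zero $z_{ilr}$. No four have a common zero.

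Let $\theta(i,l)$ be the integer in $[-h,h]$ congruent to $l-i$. For distinct $i,l,r$, define
$$
\chi(i,l,r)=\theta(i,l)+\theta(l,r)+\theta(r,i),\qquad
D(i,l,r)=\det(\nabla\ell_i,\nabla\ell_l,\nabla\ell_r)\prod_{s\ne i,l,r}\ell_s(z_{ilr}).
$$
Both expressions are alternating, and $D\neq0$. Three indices divide the cycle into three gaps with sum $m$, and $\chi\ne0$ exactly when all three gaps are at most $h$. The number of such unordered triples is
$$
n=\frac m3\binom{h+1}2=\frac14\binom{2h+2}3\le\frac14\binom{j+6}3 .
$$
We take the corresponding points $z_{ilr}$ as nodes, with weights $\chi/D$.

*The moments vanish.* Let $\deg f\le j\le m-4$. Parametrize the line $\ell_i=\ell_l=0$ with direction $\nabla\ell_i\times\nabla\ell_l$. On this line the rational function $f/\prod_{s\ne i,l}\ell_s$ has a denominator of degree $m-2$ with simple roots. Its residues therefore sum to zero:
$$
\sum_{r\ne i,l}f(z_{ilr})/D(i,l,r)=0 .
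$$
Summing over ordered triples and using cyclic symmetry, we get
$$
\sum_{i,l,r}\frac{\chi(i,l,r)}{D(i,l,r)}f(z_{ilr})=3\sum_{i\ne l}\theta(i,l)\sum_{r\neq i,l}\frac{f(z_{ilr})}{D(i,l,r)}=0 .
$$

*The rule is regular.* Let $Q_i=\ell_{i+1}\cdots\ell_{i+h}$. Each selected triple meets every arc of $h$ consecutive indices. Hence the products $Q_iQ_{i+e}$, $0\le e\le h$, vanish at all nodes together with their gradients.

We claim that the leading forms of these products are linearly independent. Write $\bar\ell_i$ for the linear part of $\ell_i$. The factors of $Q_iQ_{i+e}$ are indexed by the arc $\{i+1,\dots,i+h+e\}$. In a non-trivial relation, choose a term $(i,e)$ with a non-zero coefficient and minimal $e$.

If $e<h$, evaluate the relation at a non-zero point where $\bar\ell_i=\bar\ell_{i+h+e+1}=0$. No other $\bar\ell_s$ vanishes there. Deleting these two indices leaves arcs of lengths $h+e$ and $h-e-1$, so only the chosen term survives. If $e=h$, evaluate at a point where only $\bar\ell_i$ vanishes, with the same effect. In both cases we have a contradiction, which proves the claim.

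There are $m(h+1)=\binom{2h+2}2$ products, so their leading forms span all ternary forms of degree $2h$. Consequently, any polynomial can be reduced to degree at most $2h-1$ without changing its values and gradients at the nodes. Arbitrary values and gradients at distinct points are attained by some polynomial, so the evaluation map $\Pi^3_{2h-1}\to\mathbb R^{4n}$ is onto. The two spaces have the same dimension, so it is injective. Thus (3) forces $F=0$. $\square$

In the next two lemmas we write $a=(y,\tau)\in\mathbb R^{p-1}\times\mathbb R$.

*Lemma 2*

Let $h\in\mathbb Z_+$, and let $V_-$ and $V_+$ be spanned by monomials whose degrees in $\tau$ are, respectively, less than $h$ and at least $h$. Then $\nu_q(V_-+V_+)\le\nu_q(V_-)+\nu_q(V_+)$.

*Proof*

Let $\xi_-$ and $\xi_+$ vary near regular null rules for the two spaces, and let $\eta>0$. In $\xi_-$, multiply the $\tau$-coordinates by $\eta$ and the weights by $\eta^{1/2-h}$. In $\xi_+$, use the reciprocal factors.

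Take a monomial $f$ of degree $l$ in $\tau$, and put $e=|l-h+1/2|$. Its moment for the union of the modified rules, multiplied by $\eta^e$, is
$$
M_f(\xi_-)+\eta^{2e}M_f(\xi_+)\quad(f\in V_-),\qquad
M_f(\xi_+)+\eta^{2e}M_f(\xi_-)\quad(f\in V_+).
$$
The exponents $2e$ are positive integers. At $\eta=0$ this system has a zero with a surjective differential in $(\xi_-,\xi_+)$. By the implicit function theorem it has a nearby one for small $\eta>0$. $\square$

*Lemma 3*

Let $p\ge2$ and $h\in\mathbb Z_+$. Let $V$ be spanned by the functions $\tau^{h+i}f(y)$, where $0\le i<p+q$ and $f\in\Pi_j^{p-1}$. Then $\nu_q(V)\le pq\,\nu_1(\Pi_j^{p-1})$.

*Proof*

Take a regular null rule for $\Pi_j^{p-1}$ with scalar weights and node set $Z$. Put $Z_i=Z+\lambda e_i$ for $i<p$, and $Z_p=Z$. Each $Z_i$ carries a translated regular null rule. As $\lambda\to0$, the map that records the values of $f\in\Pi_j^{p-1}$ and its difference quotients at $Z$ tends to an injective map. So we can fix $\lambda\neq0$ such that no non-zero $f\in\Pi_j^{p-1}$ vanishes on $Z_1\cup\dots\cup Z_p$.

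Let $0<\eta<1/p$. For $1\le i\le p$ and $1\le l\le q$, place the translated rule on $Z_i\times\{l+i\eta\}$ and multiply its weights by $e_l\in\mathbb R^q$. All moments on $V$ vanish.

Suppose that $F=(F_1,\dots,F_q)$ satisfies (3). By regularity of the translated rules, $F_l$ vanishes identically on each hyperplane $\tau=l+i\eta$. Hence
$$
F_l=\tau^h\prod_{i=1}^p(\tau-l-i\eta)\,H_l(y,\tau),\qquad \deg_yH_l\le j,\quad\deg_\tau H_l<q .
$$
Moreover, $H_l$ vanishes on every set $Z_i\times\{l'+i\eta\}$. For $l'=l$ this follows from $\partial_\tau F_l=0$ there, and for $l'\ne l$ it follows from $F_l=0$. At $\eta=0$ these linear conditions make $H_l$ vanish on the $q$ hyperplanes $\tau=1,\dots,q$, so they force $H_l=0$. They therefore do so for all small $\eta>0$, and then $F=0$. $\square$

*Proposition 2*

If $p\ge4$ and $q\ge1$, or if $(p,q)=(3,1)$, then
$$
\nu_q(\Pi_j^p)\le\frac{q}{p+q}\,\frac{j^p}{p!}+O(j^{p-1}).
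$$
Also, $\nu_1(\Pi_j^2)\le j^2/4+O(j)$.

*Proof*

Lemma 1 is the case $(3,1)$. For $p\ge4$, group the monomials into blocks of $p+q$ consecutive degrees in $\tau$. Lemmas 2 and 3 give
$$
\nu_q(\Pi_j^p)\le pq\sum_{0\le r\le j/(p+q)}\nu_1\big(\Pi^{p-1}_{j-r(p+q)}\big).
$$
By induction, $\nu_1(\Pi_i^{p-1})\le i^{p-1}/p!+O((i+1)^{p-2})$. Summation proves the first assertion.

For $p=2$, use blocks of two degrees. The space $\tau^h\Pi_i^1+\tau^{h+1}\Pi_i^1$ has a regular null rule with $i+2$ nodes, namely the finite difference of order $i+1$ on the line $\tau=1$. Lemma 2 gives the second assertion. $\square$

Let $\Sigma_n$ be the closure of $\operatorname{span}_nG$ under locally uniform convergence on $\mathbb R^d$. It is invariant under rescalings and scalar multiplication, and $\Sigma_n+\Sigma_{n'}\subseteq\Sigma_{n+n'}$.

*Proposition 3*

Let $\phi$ be a free chart of type $(p,q)$ for $G$, and let $\nu=\nu_q(\Pi_j^p)$. Then $\Sigma_\nu$ contains the linear space
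$$
T_j=\operatorname{span}\{\partial_a^\beta\phi_l(0,\cdot):\ |\beta|\le j,\ 1\le l\le q\}.
$$
This space has dimension $q\binom{j+p}p$, and every $\partial_x^\alpha$ is injective on it.

*Proof*

The last sentence follows from Definition 1. The moment map sends a compact neighbourhood of a regular null rule onto a neighbourhood of zero. Let vectors $b_\beta\in\mathbb R^q$, $|\beta|\le j$, be given. For small $t>0$ we can choose a rule in this compact set with
$$
\sum_rc_ra_r^\beta=t^{\,j+1/2-|\beta|}\beta!\,b_\beta,\qquad|\beta|\le j .
$$
Taylor's formula in $a$ gives, locally uniformly in $x$,
$$
t^{-j-1/2}\sum_{r=1}^{\nu}c_r\cdot\phi(ta_r,x)=\sum_{|\beta|\le j}b_\beta\cdot\partial_a^\beta\phi(0,x)+O(t^{1/2}).\qquad\square
$$

## 5. UPPER BOUNDS ON THE NUMBER OF COMPUTATIONAL UNITS

The space $T_j$ has no direct relation to the hypothesis class. The next theorem allows us to exchange copies of it for polynomials. The theorem makes no reference to networks.

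*Theorem 1*

Let $T$ be a space of real-analytic functions on $\mathbb R^d$, of finite dimension $u\ge1$, on which every $\partial^\alpha$ is injective. For each $k\ge1$ there are
$$
s\le N_k/u+O(k^{d-1})
$$
rescalings $\omega_1,\dots,\omega_s$ such that the map $f\mapsto(\partial^\alpha f(0))_{\alpha\in\Lambda_k}$ sends $T\circ\omega_1+\dots+T\circ\omega_s$ onto $\mathbb R^{\Lambda_k}$.

The proof uses two lemmas. Let $\gamma_\alpha(z)\in T^*$ be the functional $f\mapsto\partial^\alpha f(z)$. For $A\subseteq\mathbb Z_+^d$, put
$$
\rho(A)=\max_z\dim\operatorname{span}\{\gamma_\alpha(z):\alpha\in A\}.
$$
Outside the zero sets of countably many non-zero analytic minors, all these maxima are attained simultaneously. Let $\Omega$ be the set of points at which this happens; its complement has measure zero. The injectivity assumption gives $\rho(A)\ge1$ for every non-empty $A$.

*Lemma 4*

There is a constant $C$ such that $|A|\le(N_k/u+Ck^{d-1})\,\rho(A)$ for all $k\ge1$ and all $A\subseteq\Lambda_k$.

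*Proof*

An *$i$-ray* is a set $[\alpha]_i=\alpha+\mathbb Z_+e_i$. When we speak of spans or independence of indices, we mean those of the corresponding functionals at a point of $\Omega$. Their ranks do not depend on the point chosen.

*Step 1: consecutive indices.* Let $E$ be a union of $i$-rays, and let $r=\rho(E\cup[\alpha]_i)-\rho(E)$. We claim that
$$
\alpha,\ \alpha+e_i,\ \dots,\ \alpha+(r-1)e_i\quad\text{are independent modulo the span of }E. \tag{4}
$$
By Fubini's theorem, some line $\mathcal L$ parallel to $e_i$ has almost all its points in $\Omega$. Let $T'$ consist of the $f\in T$ with $\partial^\beta f|_{\mathcal L}=0$ for all $\beta\in E$. By analyticity, $T'$ is the common kernel of the $\gamma_\beta(z)$, $\beta\in E$, for every $z\in\mathcal L$. The same observation for $E\cup[\alpha]_i$ shows that the space $(\partial^\alpha T')|_{\mathcal L}$ has dimension $r$. The Wronskian of a basis of this space is a non-zero analytic function. Evaluating at a point of $\mathcal L\cap\Omega$ where it does not vanish proves (4).

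*Step 2: cubes have full rank.* Partition $\mathbb Z_+^d$ into cubes with $m=u!$ points on each side. Let $B$ be one of them, with lowest corner $\alpha^0$. Put $B_h=\{\alpha^0+\beta:\beta\in\mathbb Z_+^d,\ |\beta|\le h\}$.

Suppose that $\rho(B_{h+1})=\rho(B_h)$. Near a point of $\Omega$, each $\gamma_\alpha$ with $\alpha\in B_{h+1}$ is then a combination, with analytic coefficients, of those indexed by $B_h$. Since $\partial_i\gamma_\alpha=\gamma_{\alpha+e_i}$, repeated differentiation extends this to every $\alpha\ge\alpha^0$. These functionals have trivial common kernel, because $\partial^{\alpha^0}$ is injective. So $\rho(B_h)=u$.

Thus $\rho(B_h)$ starts at $1$ and increases strictly until it reaches $u$. As $B_{u-1}\subseteq B$, we have $\rho(B)=u$.

*Step 3: averaging in a cube.* Call $\alpha$ *exceptional* if $\rho([\alpha+e_i]_i)<\rho([\alpha]_i)$ for some $i$. Call a cube *good* if it has no exceptional point. We claim that for a good cube $B$,
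$$
\rho(A)\ge u|A|/|B|\qquad\text{for all }A\subseteq B. \tag{5}
$$

Fix $i$ and split $B$ into columns $C_1,C_2,\dots$ parallel to $e_i$. Order them so that the densities $\delta_h=|A\cap C_h|/m$ do not increase. Since $B$ is good, all $i$-rays starting in $C_h$ have the same span. By (4) with $E=\emptyset$, and because $m\ge u$, this is also the span of $C_h$. Put
$$
r_h=\rho(C_1\cup\dots\cup C_h)-\rho(C_1\cup\dots\cup C_{h-1}).
$$
By (4), any $r_h$ consecutive points of $C_h$ are independent modulo the span of the earlier columns. If $r_h>0$, it divides $m$, so $C_h$ splits into segments of length $r_h$. One of these contains at least $r_h\delta_h$ points of $A$. The points so selected from all the columns are jointly independent.

Let $A_t$ be the union of the columns with $\delta_h>t$. We have shown that
$$
\rho(A)\ge\sum_hr_h\delta_h=\int_0^1\rho(A_t)\,dt,\qquad\text{while}\qquad |A|=\int_0^1|A_t|\,dt .
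$$
Hence, if $A$ violates (5), so does some $A_t$. If $A$ is already a union of columns in another direction, then so is $A_t$. Applying this operation for $i=1,\dots,d$ produces a violating set that is either empty or equal to $B$. By Step 2, neither violates (5). This proves the claim.

*Step 4: counting.* The cubes meeting $\Lambda_k$ lie in $\Lambda_{k+C'}$ for a constant $C'$. Along each lattice line parallel to $e_i$, the rank of the $i$-ray drops at most $u$ times. Only $O(k^{d-1})$ such lines meet $\Lambda_{k+C'}$. So those of our cubes that are not good contain $O(k^{d-1})$ points in all. Applying (5) to $A\cap B$ in the good ones gives
$$
|A|\le\rho(A)\,N_{k+C'}/u+O(k^{d-1}).
$$
For non-empty $A$ we have $\rho(A)\ge1$, and (2) completes the proof. $\square$

Let $\Lambda\subset\mathbb Z_+^d$ be finite. The group $(\mathbb R\setminus\{0\})^d$ acts on $\mathbb R^\Lambda$, with $t$ multiplying the coordinate $\alpha$ by $t^\alpha$. These characters are distinct, so every invariant subspace is a coordinate subspace. Write $\pi_A$ for the projection onto $\mathbb R^A$. The next lemma adapts the stationarity argument of References [16, 17] to this reducible action.

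*Lemma 5*

Let $U\subseteq\mathbb R^\Lambda$ be a subspace of dimension at most $u$. Let $s_0$ be a positive integer with $|A|\le s_0\dim\pi_AU$ for all $A\subseteq\Lambda$. Then $\mathbb R^\Lambda$ is a sum of at most $s_0+u$ subspaces of the form $tU$.

*Proof*

For a finite family $I$ of group elements, put $U_I=\sum_{t\in I}tU$. Call a family *general* if, for each subfamily $I$ and each $A\subseteq\Lambda$, the dimension of $\pi_AU_I$ is the largest possible for a family of size $|I|$. The general families of a given size form a non-empty Zariski-open set.

Let $\Delta_s$ be the increase in $\dim U_I$ when one member is added to a subfamily $I$ of size $s$ of a general family. These numbers lie in $\{0,\dots,u\}$ and do not increase with $s$. The same is true of the increments after any projection $\pi_A$. Choose $s\in[s_0,s_0+u]$ with $\Delta_s=\Delta_{s+1}$.

Fix the first $s+1$ members $t_0,\dots,t_s$ of a general family of size $2s+1$. Let $\mathcal O$ be the non-empty Zariski-open set of $s$-tuples $J$ that complete them to a general family. In such a family, $t_0U\cap U_I$ has the same dimension for all subfamilies $I$ of size $s$ or $s+1$ that omit $t_0$. Hence this intersection does not change when one member of a subfamily of size $s$ is exchanged for another. After $s$ exchanges we obtain
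$$
t_0U\cap U_J=W:=t_0U\cap(t_1U+\dots+t_sU)\qquad\text{for all }J\in\mathcal O .
$$

The sum of all the spaces $tW$ is invariant, so it equals $\ker\pi_A$ for some $A$. Finitely many elements $t$ suffice to generate this sum. Choose $J$ in the intersection of $\mathcal O$ with the corresponding sets $t\mathcal O$, which is non-empty. Then $U_J\supseteq\ker\pi_A$.

Since $t_0U\cap U_J=W\subseteq\ker\pi_A$, the spaces $\pi_A(t_0U)$ and $\pi_AU_J$ intersect trivially. So the increment of index $s$ after projection equals $\dim\pi_AU$, and hence so do all the earlier ones. It follows that
$$
\dim\pi_AU_J=s\dim\pi_AU\ge|A| .
$$
Thus $U_J$ contains the kernel of $\pi_A$ and projects onto $\mathbb R^A$. Therefore $U_J=\mathbb R^\Lambda$. $\square$

*Proof of Theorem 1*

Fix $z\in\Omega$ and let $U=\{(\partial^\alpha f(z))_{\alpha\in\Lambda_k}:f\in T\}$. Then $\dim\pi_AU=\rho(A)$. For the rescaling $\omega(x)=(z_i+t_ix_i)_i$, the derivatives at zero of the functions in $T\circ\omega$ form the space $tU$. The assertion follows from Lemmas 4 and 5. $\square$

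We can now prove the general upper bound.

*Theorem 2*

Let the set of units $G$ have a free chart of type $(p,q)$, where $p\ge4$ or $(p,q)=(3,1)$. Then
$$
\limsup_{k\to\infty}\frac{m_G(k)}{N_k}\le\frac1{p+q},\qquad
\limsup_{\varepsilon\to0}\frac{n_G(\varepsilon)}{n_{\rm lin}(\varepsilon)}\le\frac1{p+q}.
$$
For a free chart of type $(2,1)$, both inequalities hold with $1/2$ on the right.

*Proof*

Fix $j$, and put $\nu=\nu_q(\Pi_j^p)$ and $u=q\binom{j+p}p$. By Proposition 3 and Theorem 1, there are $s\le N_k/u+O_j(k^{d-1})$ and a linear space $X\subseteq\Sigma_{s\nu}$ in which the Taylor coefficients at zero indexed by $\Lambda_k$ can be prescribed arbitrarily.

For $\alpha\in\Lambda_k$, choose $f_\alpha\in X$ whose coefficients indexed by $\Lambda_k$ are those of $x^\alpha$. For real $c_\alpha$ and $t>0$, the function
$$
\sum_{\alpha\in\Lambda_k}c_\alpha t^{-w\cdot\alpha}f_\alpha(t^{w_1}x_1,\dots,t^{w_d}x_d)
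$$
is a rescaled element of $X$, so it lies in $\Sigma_{s\nu}$. Every other monomial $x^\beta$ in the Taylor series of $f_\alpha$ has $w\cdot\beta>k\ge w\cdot\alpha$. Hence the function converges locally uniformly to $\sum c_\alpha x^\alpha$ as $t\to0$.

Therefore $m_G(k)\le s\nu$ and $\limsup_km_G(k)/N_k\le\nu/u$. Letting $j\to\infty$ and using Proposition 2 proves the bounds on $m_G$.

Finally, fix $\eta>0$. Proposition 1(i) gives $n_G(\varepsilon)\le m_G((1+\eta)\ln(1/\varepsilon))$ for small $\varepsilon$. Apply (2) and Proposition 1(iii), and let $\eta\to0$. $\square$

For type $(2,1)$, the bound $1/2$ on $m_G(k)/N_k$ cannot be improved in general. Take $d=2$, $w=(1,1)$ and $G=\{ce^{v\cdot x}\}$, which has a free chart at $v=(1,1)$. For $g\in\operatorname{span}_nG$, all matrices $(g(y_i+z_l))_{i,l}$ with $y_i,z_l\in\frac12K$ have rank at most $n$. This property passes to uniform limits. For $g=(x_1x_2)^h$ the rank can equal $(h+1)^2$. Hence $m_G(2h)\ge(h+1)^2>N_{2h}/2$, although each unit has three parameters.

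## 6. LOWER BOUNDS ON THE NUMBER OF COMPUTATIONAL UNITS

We use the following consequence of Warren's theorem; the version that allows zero signs is in Reference [22].

*Theorem 3* (Warren [21], Goldberg and Jerrum [22])

A family of $b\ge1$ real polynomials of degree at most $D\ge1$ in $v\ge1$ variables realizes at most $(8eDb)^v$ sign vectors in $\{-1,0,1\}^b$.

*Theorem 4*

Let the set of units $G$ be rational on grids with $\kappa$ parameters. Then $m_G(k)\ge N_k/\kappa$ for all $k\ge1$, and
$$
\liminf_{\varepsilon\to0}\frac{n_G(\varepsilon)}{n_{\rm lin}(\varepsilon)}\ge\frac1\kappa .
$$

*Proof*

Let $H\ge8$ and $1\le n\le N_k$. Suppose that every $P\in\mathcal P_k$ with $\|P\|\le H$ has an approximant in $\operatorname{span}_nG$ with error less than $1$. We show that
$$
N_k\ln(H/8)\le\kappa n\,\big(\ln H+C\ln(k+1)\big), \tag{6}
$$
where $C$ does not depend on $H$, $k$ or $n$.

Polynomials in $\mathcal P_k$ have degree at most $h=\lceil k/\min_iw_i\rceil$ in each variable. Markov's inequality gives $\|\partial_iP\|\le h^2\|P\|$. With $M=2dh^2$, it follows that $\|P\|\le2\max_{\Gamma_M}|P|$.

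By comparison of volumes, the ball of radius $H$ in $\mathcal P_k$ contains at least $(H/8)^{N_k}$ polynomials at mutual distances at least $8$. The approximants of any two of them differ by more than $2$ at some grid point, and both are bounded by $H+1$. So these approximants $g$ have distinct vectors
$$
\big(\operatorname{sign}(g(x)-l)\big),\qquad x\in\Gamma_M,\quad l\in\mathbb Z,\quad|l|\le H+1 .
$$
After multiplication by the positive denominators in Definition 2, each $g(x)-l$ becomes a polynomial in $\kappa n$ variables of degree at most $nC_0M^{C_0}$, where $C_0$ is the constant in that definition. There are at most $(M+1)^d(2H+3)$ such polynomials. Both $n$ and $M$ are bounded by polynomials in $k$, so Theorem 3 gives (6).

If $n=m_G(k)\le N_k$, then (6) holds for every $H\geq 8$. Letting $H\to\infty$ gives $\kappa n\ge N_k$. If $m_G(k)>N_k$, there is nothing to prove.

For the second assertion, fix $0<\eta<1$. Put $L=\ln(1/\varepsilon)$, $k=(1-\eta)L$ and $H=r_k/(2\varepsilon)$. Then $\ln H\sim\eta L$. Let $n=n_G(\varepsilon)$; again we may assume that $n\le N_k$. By Proposition 1(ii) and homogeneity, every $P\in\mathcal P_k$ with $\|P\|\le H$ lies within distance $1/2$ of $\operatorname{span}_nG$. So (6) gives $\kappa n\ge(1-o(1))N_k$. By (2) and Proposition 1(iii), the lower limit is at least $(1-\eta)^d/\kappa$. Now let $\eta\to0$. $\square$

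## 7. APPLICATION TO PERCEPTRONS AND RELATED MODELS

A function is *holonomic* if it satisfies a non-trivial homogeneous linear differential equation with polynomial coefficients. A meromorphic solution of such an equation can have poles only at zeros of the leading coefficient. The logistic sigmoid $\sigma(t)=1/(1+e^{-t})$ and the hyperbolic tangent have infinitely many complex poles, so they are not holonomic.

*Proposition 4*

Let $\psi$ be real-analytic on $\mathbb R$.

(i) If $\psi$ is not holonomic, the $\psi$-perceptrons have a free chart of type $(d+1,1)$, and the products $c\prod_{i=1}^d\psi(v_ix_i+b_i)$ have one of type $(2d,1)$.

(ii) If $\psi$ is not a polynomial, the $\psi$-perceptrons have a free chart of type $(d,1)$.

(iii) The sine perceptrons have a free chart of type $(d,2)$.

*Proof*

Write $\mathbf 1=(1,\dots,1)$ and $t=\mathbf 1\cdot x$.

(i) Take $\phi=\psi((\mathbf 1+v)\cdot x+b)$. At $(v,b)=0$,
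$$
\partial_v^\beta\partial_b^l\phi=x^\beta\psi^{(|\beta|+l)}(t).
$$
A non-trivial combination of these functions has the form $\sum_{r\le h}Q_r(x)\psi^{(r)}(t)$, with polynomials $Q_r$ and $Q_h\ne0$. Its derivative $\partial_x^\alpha$ has the same form, with highest term $Q_h\psi^{(h+|\alpha|)}$. Suppose that this derivative vanishes. Restricting it to a line parallel to $e_1$ on which $Q_h\not\equiv0$ shows that $\psi$ is holonomic, a contradiction.

For products, take $\phi=\prod_i\psi((1+v_i)x_i+b_i)$. The functions in Definition 1(ii) are tensor products of the independent families just obtained for $d=1$.

(ii) Each derivative of $\psi$ has at most countably many zeros, so there is $b$ at which none vanishes. Take $\phi=\psi((\mathbf 1+v)\cdot x+b)$ with this fixed $b$. The derivative $\partial_x^\gamma$ at $x=0$ of $\sum_\beta c_\beta\partial_v^\beta\phi(0,\cdot)$ equals
$$
\psi^{(|\gamma|)}(b)\sum_\beta c_\beta\prod_i\gamma_i(\gamma_i-1)\cdots(\gamma_i-\beta_i+1).
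$$
Unless all $c_\beta$ vanish, the sum is a non-zero polynomial in $\gamma$. It cannot vanish on the whole of $\alpha+\mathbb Z_+^d$.

(iii) Take $\phi=\big(\cos((\mathbf 1+v)\cdot x),\ \sin((\mathbf 1+v)\cdot x)\big)$. A non-trivial combination of the parameter derivatives at $v=0$ is $\operatorname{Re}(Q(x)e^{\mathrm it})$ for a complex polynomial $Q\ne0$. All its derivatives in $x$ are of the same form with a non-zero polynomial, so none vanishes identically. $\square$

*Corollary 1*

Let $G$, $d$ and $\kappa$ be as in a row of Table I, with unrestricted real parameters. For all $R_1,\dots,R_d>1$,
$$
\lim_{\varepsilon\to0}\frac{n_G(\varepsilon)}{n_{\rm lin}(\varepsilon)}=\lim_{k\to\infty}\frac{m_G(k)}{N_k}=\frac1\kappa .
$$
Consequently, as $n\to\infty$,
$$
\delta(\mathcal A,\operatorname{span}_nG)=\exp\Big(-(1+o(1))\big(\kappa\,d!\,w_1\cdots w_d\,n\big)^{1/d}\Big)=d_n(\mathcal A)^{\kappa^{1/d}+o(1)}. \tag{7}
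$$

Table I. Models whose complexity on $\mathcal A$ is determined asymptotically.

| Computational unit | Input dimension | Parameters per unit, $\kappa$ |
|---|---|---|
| $c\,\sigma(v\cdot x+b)$ | $d\ge2$ | $d+2$ |
| $c\tanh(v\cdot x+b)$ | $d\ge2$ | $d+2$ |
| $c\prod_{i=1}^d\sigma(v_ix_i+b_i)$ | $d\ge2$ | $2d+1$ |
| $c\sin(v\cdot x+b)$ | $d\ge4$ | $d+2$ |

*Proof*

Proposition 4 and Theorem 2 give the upper bounds. For the lower bounds we check Definition 2.

At the grid point with coordinates $-1+2i_r/M$, a logistic unit has the value
$$
\frac{c}{1+\theta_0\theta_1^{i_1}\cdots\theta_d^{i_d}},\qquad \theta_0=e^{\mathbf 1\cdot v-b},\quad\theta_r=e^{-2v_r/M}.
$$
The identity $\tanh t=2\sigma(2t)-1$ handles the second row. Applying the formula with $d=1$ to each factor handles the third. A sine unit has the values
$$
\operatorname{Re}\Big[(c_1+\mathrm ic_2)\prod_{r=1}^d\Big(\frac{(1+\mathrm i\theta_r)^4}{(1+\theta_r^2)^2}\Big)^{i_r}\Big]
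$$
for suitable real $c_1,c_2,\theta_1,\dots,\theta_d$, because the inner fraction takes every value of modulus one.

In each case there are $\kappa$ parameters, the denominators are positive, and the degrees are $O(M)$. So Theorem 4 applies. The errors do not increase with $n$, so inverting the asymptotic formulae for $n_G$ and $n_{\rm lin}$ gives (7). $\square$

The first row proves (1). For $d=2$, formula (7) says that the error of $n$ logistic units is $d_n(\mathcal A)^{2+o(1)}$. The network therefore attains asymptotically twice as many correct digits as the best linear model with $n$ basis functions.

Theorem 2 and Proposition 4 also give the following bounds for other activation functions.

*Corollary 2*

Let $G$ be the set of $\psi$-perceptrons, where $\psi$ is real-analytic on $\mathbb R$ and not a polynomial. Then $\limsup_{\varepsilon\to0}n_G(\varepsilon)/n_{\rm lin}(\varepsilon)$ is at most $1/(d+1)$ for $d\ge3$. If $\psi$ is not holonomic, it is at most $1/(d+2)$ for $d\ge2$, and at most $1/2$ for $d=1$.

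## 8. CONCLUDING REMARKS

For the models in Table I, the comparison raised in Reference [4] has an exact answer on polyellipse classes. With equal numbers of basis functions, the networks outperform every linear method by a factor exponential in $n^{1/d}$. With equal numbers of adjustable parameters, the logarithms of the two errors are asymptotically equal. The inner weights are fully effective, but they do not change the exponent $d$ in (1).

The results are asymptotic for fixed $d$. The constructions use large outer weights with cancellations, so they describe expressive power and give no guarantee of numerical stability or of successful training.

Three questions remain open. For logistic networks with one input, our bounds place the lower and upper limits of $n_G/n_{\rm lin}$ between $1/3$ and $1/2$. For general holonomic activation functions, we have not decided whether the bias is fully effective. We also do not know for which complex domains other than polyellipses the ratio $1/(d+2)$ persists.
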